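# Agnostic conditional distribution search by random stopping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that some disjunctive event of probability at least $\mu$ gives a target property conditional probability at least $1-\epsilon$. Juba [3] showed, by rounding a linear program, how to find a disjunctive event of probability $\Omega(\mu)$ that gives it conditional probability $1-O(\frac{n}{\mu}\epsilon)$. We prove this theorem by adding one line to Valiant's elimination algorithm: whenever an example satisfies the current hypothesis, stop with a small fixed probability. The analysis has two steps:

1. The algorithm is likely to stop before it meets an exception to the unknown disjunction.
2. The algorithm meets at most $2n$ false positives, so it is unlikely to stop on one.

With constant probability, this gives an event of probability at least $\mu$ and conditional error $O(n\epsilon)$, from $O(\frac{1}{\mu\epsilon})$ examples. The algorithm estimates nothing, and its analysis uses no concentration bound. The usual repetition and testing raise the confidence to $1-\delta$.

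## 1 Introduction

How much must the elimination algorithm change if it is to tolerate exceptions? In *conditional distribution search* [3], we are given random labeled examples $(x,b)$, and we want a disjunction $c$ such that

(i) $c(x)=1$ reasonably often, and

(ii) the label is rarely $0$ when $c(x)=1$.

If some disjunction $c^*$ achieves (i) and has no errors, Valiant's elimination algorithm [8] suffices: discard every literal that is true on a negative example. In the *agnostic* case $c^*$ has exceptions, and a single one of them may wipe out all of its literals.

The agnostic theorem of [3] is our subject. It is the most involved of the four results of that paper; the others are the error-free case and two reductions, which we do not revisit. If $c^*$ has probability at least $\mu$ and conditional error at most $\epsilon$, then for any $\nu\in(0,1)$ the theorem finds a disjunction of probability $\Omega(\nu\mu)$ and conditional error $O(\frac{n\epsilon}{\nu(1-\nu)\mu})$. Its proof solves a linear program, rounds it often enough to succeed with constant probability, and then applies uniform convergence [3, Theorems 8 and 9].

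The simplest earlier proof that we know is Juba's later *tolerant elimination* [4], which also improved the error to $O(n\epsilon)$. It estimates the false-positive rate of every literal and compares it with a threshold tuned to the probability of $c^*$. More elaborate set cover methods give better ratios. Zhang, Mathew, and Juba [9] obtain error $\tilde O(\sqrt n\,\epsilon)$, and Juba, Li, and Miller [5] exploit a short $c^*$. We do not reprove those two improvements.

We obtain error $O(n\epsilon)$ by keeping the original elimination rule and choosing only when to stop. Most of the ingredients are classical. The mistake bound for elimination is standard (see Littlestone [7]). Kearns and Li [6] tolerate malicious errors by taking a sample small enough to be clean. Helmbold and Warmuth [2] turn a mistake bound into an error bound by stopping at a random round. Our addition is to *let the algorithm stop only on an example that satisfies its hypothesis*. The last example is then a draw from exactly the conditional distribution that we need to analyze.

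Section 2 gives the proof. Section 3 raises the confidence and checks the result against the parameters of [3].

## 2 Agnostic condition search by elimination

Let $D$ be a distribution on $\{0,1\}^n\times\{0,1\}$. For a disjunction $c$, we write
$$\Pr[c]=\Pr_D[c(x)=1],\qquad \mathrm{err}(c)=\Pr_D[b=0\mid c(x)=1],$$
with $\mathrm{err}(c)=0$ if $\Pr[c]=0$.

**Definition 1 (Good condition)** *A disjunction $c$ is $(\mu,\epsilon)$-good if $\Pr[c]\ge\mu$ and $\mathrm{err}(c)\le\epsilon$.*

As in [3], the parameters $\mu,\epsilon>0$ are given. Algorithm 1 differs from ordinary elimination in the stopping rule $(*)$.

```
input  : Examples (x^(1), b^(1)), ..., (x^(m), b^(m)); a bias θ in (0,1].
output : A disjunction of literals, or FAIL.
begin
    Let c contain all 2n literals.
    for i = 1, ..., m do
        if c(x^(i)) = 1 then with probability θ, return c.          (*)
        if b^(i) = 0 then delete from c the literals true on x^(i).
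    end
    return FAIL.
end
```

Algorithm 1: Elimination with random stopping

**Theorem 2** *Suppose that some disjunction $c^*$ is $(\mu,\epsilon)$-good, and let $\lambda>0$. On $m$ i.i.d. examples from $D$, Algorithm 1 runs in time $O(nm)$ and returns a $(\mu,\lambda)$-good disjunction, except with probability at most*
$$e^{-\theta\mu m}+\frac{\epsilon}{\theta}+\frac{2n\theta}{\lambda}.$$
*In particular, if $128n\epsilon\le\lambda\le1$, then with $\theta=\frac{\lambda}{16n}$ and $m=\lceil\frac{32n}{\lambda\mu}\rceil$ it succeeds with probability greater than $1/2$.*

**Proof:** Attach to every example an independent coin that shows heads with probability $\theta$, for use in $(*)$.

*The event is large.* Let $p=\Pr[c^*]\ge\mu$. Call an example that satisfies $c^*$ a *signal* if its coin shows heads, and an *exception* if its label is $0$. Each example is a signal with probability $\theta p$ and an exception with probability at most $\epsilon p$. So there is no signal with probability at most $e^{-\theta\mu m}$, and an exception precedes the first signal with probability at most
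$$\sum_{i\ge1}(1-\theta p)^{i-1}\epsilon p=\frac{\epsilon}{\theta}.$$
Suppose that neither happens. Only an exception can delete a literal of $c^*$. The algorithm therefore stops no later than the first signal, and its output $c$ contains every literal of $c^*$. Hence $\Pr[c]\ge\mu$.

*The error is small.* Let $c_i$ be the hypothesis at the start of round $i$, or the empty disjunction if the algorithm has already stopped. Call round $i$ a *false positive* if $c_i(x^{(i)})=1$ and $b^{(i)}=0$. After a false positive, $c_{i+1}$ has fewer literals than $c_i$, so there are at most $2n$ false positives.

Given the earlier rounds, round $i$ returns $c_i$ with probability $\theta\Pr[c_i]$, and it is a false positive with probability $\Pr[c_i]\,\mathrm{err}(c_i)$. Thus, counting the error of FAIL as $0$,
$$\mathbb E[\mathrm{err}(\text{output})]=\sum_{i=1}^m\mathbb E\big[\theta\Pr[c_i]\,\mathrm{err}(c_i)\big]=\theta\,\mathbb E[\#\text{false positives}]\le2n\theta .$$
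By Markov's inequality, the error exceeds $\lambda$ with probability at most $2n\theta/\lambda$.

For the stated parameters, the three failure probabilities sum to at most $e^{-2}+\frac18+\frac18<\frac12$. ■

Taking $\lambda=128n\epsilon$ proves the agnostic theorem, with $O(\frac1{\mu\epsilon})$ examples and without the factor $1/\mu$ in the error. (If $128n\epsilon>1$, the disjunction of all literals already meets this bound.)

The proof used nothing about the literals except their number. Running the algorithm on the $O(n^k)$ terms of at most $k$ literals therefore finds $k$-DNF conditions with error $O(n^k\epsilon)$.

**Comparison to tolerant elimination.** The argument of [4] deletes a literal when its count of false positives exceeds a threshold of order $\epsilon\Pr[c^*]m$. An upper tail bound shows that the literals of $c^*$ survive. A lower tail bound and a union bound show that all of the bad literals are deleted. The errors of the survivors are then summed and divided by the probability of the output. Finally, since $\mu$ is only a lower bound on $\Pr[c^*]$, the $O(n\epsilon)$ guarantee requires a search for the scale of the threshold.

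Theorem 2 has no counts, thresholds, or Chernoff bounds. It needs no search, because $\Pr[c^*]$ cancels in the geometric series. It also needs no passage from empirical to true error, or from joint to conditional error: the identity in the second step computes the expected conditional error under $D$ directly.

## 3 Confidence and sample size

To make the failure probability arbitrarily small, we repeat the algorithm and test its outputs, as is standard (cf. Haussler et al. [1]). The test has nothing to do with disjunctions, and it is our only use of the Chernoff bound. We use the following form: if an event of probability $q\le u$ has frequency $\hat q$ in $M$ independent trials, then $\Pr[|\hat q-q|>u/2]\le2e^{-Mu/12}$.

**Lemma 3** *Let $0<\lambda\le1/3$. Fix $K$ disjunctions and draw $M\ge\frac{12}{\lambda\mu}\ln\frac{4K}{\delta}$ examples. Say that a disjunction passes if it is $(\mu/2,3\lambda)$-good under the uniform distribution on this sample. With probability at least $1-\delta$, among the $K$ disjunctions, every $(\mu,\lambda)$-good one passes, and every one that passes is $(\mu/3,9\lambda)$-good.*

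**Proof:** For each disjunction $c$, put $p=\Pr[c]$ and $f=\Pr[c\wedge b=0]$. With probability at least $1-\delta$, each of these $2K$ probabilities $q$ satisfies $|\hat q-q|\le\frac12\max\{q,\lambda\mu\}$.

If $c$ is $(\mu,\lambda)$-good, then $\hat p\ge p/2\ge\mu/2$ and $\hat f\le\frac32\lambda p\le3\lambda\hat p$, so $c$ passes.

If $c$ passes, then $p\ge\mu/3$, since otherwise $\hat p<\mu/2$. Hence $\hat p\le\frac32p$. Now either $f\le\lambda\mu\le3\lambda p$, or $f\le2\hat f\le6\lambda\hat p\le9\lambda p$. ■

**Corollary 4** *Suppose that a $(\mu,\epsilon)$-good disjunction exists, and let $\lambda\ge128n\epsilon$. Then with probability $1-\delta$ we can find a $(\mu/3,9\lambda)$-good disjunction in polynomial time, using $O(\frac{n}{\lambda\mu}\log\frac2\delta)$ examples.*

**Proof:** If $\lambda>1/3$, return the disjunction of all literals. Otherwise, make $\lceil\log_2(2/\delta)\rceil$ independent runs of Algorithm 1. With probability at least $1-\delta/2$, some output is $(\mu,\lambda)$-good. Apply Lemma 3 to the outputs, with fresh examples and with $\delta/2$ in place of $\delta$, and return one that passes. ■

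**Recovering the original parameters.** Theorems 8 and 9 of [3] work with a single sample, of size
$$M=\Omega\left(\Big(\frac1{\nu\mu}+\frac{\nu(1-\nu)}{n\epsilon}\Big)\Big(n+\log\frac1\delta\Big)\right),$$
on which the problem is taken to be feasible. So suppose that some disjunction is $(\mu,\epsilon)$-good on this sample. Applying Theorem 2 to the uniform distribution on the sample improves each guarantee, for every $\nu\in(0,1)$:

| | One rounding in [3] | One run of Algorithm 1 |
|---|---|---|
| Success probability | $(1-1/e)(1-\nu)\nu\mu^2$ | $1/2$ |
| Fraction of the sample covered | $(1-1/e)\nu\mu$ | $\mu$ |
| Conditional error on the sample | $O\big(\frac{n\epsilon}{\nu(1-\nu)\mu}\big)$ | $128n\epsilon$ |

Success on the sample can be checked exactly, so we may repeat until it occurs. Now put $\lambda=\frac{128n\epsilon}{\nu(1-\nu)\mu}$; as before, we may assume that $\lambda\le1/3$. Applied to all $4^n$ disjunctions, Lemma 3 needs $O(\frac{\nu(1-\nu)}{n\epsilon}(n+\log\frac1\delta))$ examples, which is within the sample size above. Our output passes the test, so with probability $1-\delta$ it is $(\mu/3,9\lambda)$-good under $D$. This gives the combined conclusion of the two theorems.

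**Fractional solutions.** Theorem 8 of [3] is phrased for any feasible point of its linear program. The learning theorem does not need this generality, but for completeness we note that one pass of greedy covering (cf. [5, 9]) supplies it.

Here all probabilities are over the sample. A feasible point consists of weights $w(\ell),w_j\in[0,1]$ on literals and examples. Each $w_j$ lies between the maximum and the sum of the weights of the $n$ literals true on $x^{(j)}$. Moreover, $W=\frac1M\sum_jw_j\ge\mu$ and $\frac1M\sum_{j:b^{(j)}=0}w_j\le\epsilon W$.

Let $\lambda=n\epsilon/(1-\nu)$. Starting from the empty $c$, scan the literals, and add $\ell$ whenever $\Pr[\ell\wedge b=0]\le\lambda\Pr[\ell\wedge\neg c]$. Summing over the added literals gives $\mathrm{err}(c)\le\lambda$. At the end, every literal has $\lambda\Pr[\ell\wedge\neg c]\le\Pr[\ell\wedge b=0]$, so
$$W-\Pr[c]\le\sum_\ell w(\ell)\Pr[\ell\wedge\neg c]\le\frac1\lambda\sum_\ell w(\ell)\Pr[\ell\wedge b=0]\le\frac{n\epsilon W}{\lambda}=(1-\nu)W.$$
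Thus $\Pr[c]\ge\nu\mu$.

## 4 Directions for future work

The factor $n$ in Theorem 2 enters only as the number of false positives that elimination can make. An online rule that makes fewer of them, while still covering most of $c^*$, might give a better ratio by the same stopping argument. In particular, can the $\tilde O(\sqrt n)$ ratio of Zhang et al. [9] be obtained in one pass, without estimating any probabilities?
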